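# A thin-shell threshold for FDR control by the synthetic data filter

Claude

*Autonomous unpublished manuscript*

## Abstract

The synthetic data (SD) filter of Sun, Bi and Liu uses one half of a sequence twice: to propose change-points, and to generate the bootstrap statistics against which the other half is judged. For $\ell_q$ aggregation with finite $q$, its false discovery rate (FDR) guarantee is limited to low dimension. We ask when this double use is safe in high dimension. We assume noise that is i.i.d. within segments, with sub-exponential projections and a well-conditioned covariance. The trimming length must be at least a power of the sample size $n$, and the tested intervals must be longer than it by a power of $n$. The answer depends on the variance $\omega^2$ of a normalized squared length of one noise vector. If $\omega^2\le 1/\{\log n\,(\log\log n)^2\}$, then for each fixed $1\le q<\infty$ the unmodified filter controls the FDR asymptotically, in every dimension and for every detector. This includes dimensions in which the bootstrap has Kolmogorov error tending to one. If $\omega^2$ has order $(\log\log n)^4/\log n$, some model and detector give an FDR tending to one. For $q=\infty$, the FDR can tend to one in exponentially large dimension even when the noise has constant length.

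## Introduction

Algorithms for multiple change-point (MCP) detection often return spurious locations, which must then be filtered. Chen et al.[1] do this with FDR control, using the odd–even split of Zou et al.[2]. The SD filter of Sun et al.[3] asks more of the odd half. After proposing the candidates, that half supplies one multiplier bootstrap copy of each CUSUM statistic, in the form used by Yu & Chen[4]. The knockoff+ threshold[5] is applied to the differences between the even-half statistics and these copies.

The analysis in [3] rests on bootstrap consistency. Because high-dimensional central limit theorems are available for rectangles[6], it concludes that high dimension requires $q=\infty$. Consistency is indeed restrictive for finite $q$. Gaussian approximation on centered Euclidean balls needs $d=o(n)$ in general[7], and the bounds of Giessing & Fan[8] for other $\ell_q$ norms also restrict the dimension $d$. Testing many hypotheses calls for small relative errors in the tails as well. These are known for quadratic forms in fixed dimension[9] and for rectangles and polyhedra[10]. Robustness results for knockoffs assume approximately symmetric null statistics or bounds on conditional sign odds[11–13]. Wei et al.[14] obtain finite-sample control with a different procedure, which permutes the even half.

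These results leave a question about the SD filter itself. Once the bootstrap is inconsistent, can the data that chose the candidates still serve as their control group?

We answer it for well-conditioned sub-exponential noise, polynomial trimming, and intervals polynomially longer than the trimming. For fixed finite $q$, the filter is valid in every dimension and for every detector if the noise lies in a thin enough shell. The critical variance of the normalized squared length is $1/\log n$, up to powers of $\log\log n$. Above that level, a detector can place the interval endpoints among unusually short noise vectors and deflate every synthetic statistic.

The main tool is an approximation to $\ell_q$ CUSUM scans that has vanishing relative error, down to polynomially small probabilities, and no restriction on $d$. The $q$th power of the norm behaves like its Gaussian counterpart plus an independent scalar random walk. For $q=2$, this walk is the diagonal of a quadratic form. Removing such diagonals is a familiar device[15], which extends to even $q$ through U-statistics[16]. We show that one quadratic correction works for every real $q\ge1$.

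## The synthetic data filter for MCP

We observe $2n$ independent score vectors in $\mathbb R^d$, identically distributed within each segment between change-points. Any reference parameter in the scores is nonrandom. In a given segment, $\zeta$ denotes a centered score and $\Sigma$ its covariance.

A *detector* is any function of the odd half $\mathcal Z^O$ that returns $0=\hat\tau_0<\hat\tau_1<\dots<\hat\tau_K<\hat\tau_{K+1}=n$. Candidate $k$ has the cell
$$G_k=\big[\lceil(\hat\tau_{k-1}+\hat\tau_k)/2\rceil,\ \lceil(\hat\tau_k+\hat\tau_{k+1})/2\rceil\big).$$
It is *null* if the observations $2i-1$ and $2i$, $i\in G_k$, all lie in one segment.

### Original and synthetic statistics

In a cell of length $N$, label the even and odd scores $X_i^E,X_i^O$, $1\le i\le N$. Put
$$a_i(s)=\sqrt{\frac{N-s}{Ns}}\quad(i\le s),\qquad a_i(s)=-\sqrt{\frac{s}{N(N-s)}}\quad(i>s).$$
Let the $\xi_i$ be standard normal, independent of the data and of each other, within and across cells. Define
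$$c(s)=\sum_i a_i(s)X_i^E,\qquad \tilde c(s)=\sum_i a_i(s)\xi_i(X_i^O-\bar X^O_\pm)=\sum_i a_i(s)(\xi_i-\bar\xi_\pm)X_i^O,$$
where the subscript $\pm$ denotes an average over the side of $s$ containing $i$. With trimming length $m$ (written $\underline s$ in [3]), set
$$T_k=\max_{m\le s\le N-m}\|c(s)\|_q,\qquad \tilde T_k=\max_{m\le s\le N-m}\|\tilde c(s)\|_q,\qquad W_k=w_k(T_k-\tilde T_k).$$
The weights $w_k\ge0$ may be any functions of $\mathcal Z^O$. This covers both versions in [3], with and without side information.

### Selection rule

Fix $\alpha\in(0,1)$ and let $\mathcal N_\pm(t)=\#\{k:\pm W_k>t\}$. The knockoff+ rule selects $\{k:W_k>\tau\}$, where
$$\tau=\min\{t\ge0:\ 1+\mathcal N_-(t)\le\alpha\,\mathcal N_+(t)\},\qquad \min\emptyset=\infty .$$
The false discovery proportion (FDP) is the fraction of selected candidates that are null, or zero if none is selected. The FDR is its expectation.

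## Theoretical results

Write $L=\log n$ and $\lambda=\log\log n$. Unless stated otherwise, $q\in[1,\infty)$ is fixed, and $d$ may depend on $n$ in any way.

### FDR control in every dimension

Let $\kappa_q=(q/2)E|N(0,1)|^q$, and define
$$F(x)=\frac1d\sum_j|x_j|^q,\qquad V(x)=\frac{\kappa_q}{d}\sum_j\Sigma_{jj}^{q/2-1}x_j^2,\qquad \omega^2=\max_{\text{segments}}\operatorname{Var}V(\zeta).$$

**Condition 3.1 (Moments and tails).** *There are fixed $\underline b,\bar b>0$ such that $E(\vartheta^\top\zeta)^2\ge\underline b$ and $\|\vartheta^\top\zeta\|_{\psi_1}\le\bar b$ in every segment, for every unit vector $\vartheta$.*

**Condition 3.2 (Trimming and spacing).** *For a fixed $\eta>0$, $m\ge n^\eta$ and every cell has length at least $mn^\eta$.*

**Condition 3.3 (Thin shell).** $\ \omega^2\min\{d/m,\lambda^2\}\le1/L$.

Condition 3.1 is taken from [3] and allows dependent coordinates. Condition 3.2 asks more of the trimming than [3] does, but it requires no accuracy of the detector.

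Condition 3.3 holds for every $d$ if $\omega^2\le1/(L\lambda^2)$. For large $n$ it also holds whenever $d=o(m/L)$. Another sufficient case, again for every $d$, is that $\zeta$ is a linear image of independent standardized variables with bounded fourth moments, since then $\omega^2=O(1/d)$.

To state the approximation, fix a nonrandom null interval of length $N\ge mn^\eta$ and center its scores. Let $Z(u)$ be the centered stationary Gaussian process with $\operatorname{Cov}(Z(u),Z(u'))=e^{-|u-u'|}\Sigma$, independent of the data. The CUSUM of i.i.d. $N(0,\Sigma)$ vectors has the law of $(Z(u_s))_s$, where $u_s=\frac12\log\{s/(N-s)\}$. Put $A(u)=F(Z(u))$, $\mu=EA(0)$, $\nu=EV(\zeta)$, and
$$R(s)=\sum_i a_i(s)^2\{V(X_i^E)-\nu\},\qquad \tilde R(s)=\sum_i a_i(s)^2\{\xi_i^2V(X_i^O)-\nu\}.$$

Write $p\preceq p'$ for $p\le(1+o(1))p'+O(n^{-2})$. All constants and error terms depend only on $q,\eta,\underline b,\bar b$. Set $v=d^{-1/2}+m^{-1/2}$ and $\epsilon=vm^{-1/50}$. Write $U\simeq U'$ if, for both signs and uniformly in $x\in\mathbb R$,
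$$P(\pm U>x)\preceq P(\pm U'>x-\epsilon)\quad\text{and}\quad P(\pm U'>x)\preceq P(\pm U>x-\epsilon).$$

**Lemma 3.1.** *Assume Condition 3.1 and $m\ge n^\eta$. Let $J\subseteq\{m,\dots,N-m\}$ be nonempty and nonrandom. For every $d$:*

*(a)* $\max_{s\in J}F(c(s))\simeq\max_{s\in J}\{A(u_s)+R(s)\}$.

*(b) Conditionally on $\mathcal Z^O$, outside an event of probability $O(n^{-5})$,*
$$\max_{s\in J}\{F(\tilde c(s))-\tilde R(s)\}\simeq\max_{s\in J}A(u_s).$$

The exceptional probability in (b) permits a union bound over all intervals, and hence an arbitrary detector.

**Theorem 3.1.** *Under Conditions 3.1–3.3, with probability tending to one,*
$$E[\mathrm{FDP}\mid\mathcal Z^O]\le\alpha+o(1),$$
*uniformly in the dimension, the detector, the number of candidates and the changes.*

The next theorem shows that bootstrap consistency cannot explain this guarantee. Let $\rho_k$ be the Kolmogorov distance between the laws of $T_k$ and $\tilde T_k$ given $\mathcal Z^O$.

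**Theorem 3.2.** *Under Conditions 3.1–3.3, the following limits hold in probability, uniformly over null candidates.*

*(a) If $d\le m/L^6$, then $\rho_k\to0$.*

*(b) If $d>m\lambda^2$, then $\rho_k\to1$ and $P(T_k<\tilde T_k\mid\mathcal Z^O)\to1$.*

Thus the bootstrap breaks down near $d=m$ for every finite $q$. The term $A$ fluctuates on the scale $d^{-1/2}$, while the multipliers add fluctuations of order $m^{-1/2}$. These have mean zero at each split point, but the maximum over split points turns them into an upward error. The filter tolerates an error in that direction.

### Sharpness

**Theorem 3.3.** *Let $n^\eta\le m\le n^{1-2\eta}$. Suppose that there are no change-points and that the weights $w_k$ are positive.*

*(a) Fix $q\in[1,\infty)$. Let $d\ge mL^2$ and $\lambda^4/L\le\sigma^2\le1/4$. Let the scores be $(1+\sigma\varepsilon_i)^{1/2}Z_i$, with independent uniform signs $\varepsilon_i$ and $Z_i\sim N(0,I_d)$. Then Condition 3.1 holds and $\omega^2\sim\kappa_q^2\sigma^2$. Some detector with $\lceil2/\alpha\rceil+1$ asymptotically equally spaced candidates gives $\mathrm{FDR}\to1$.*

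*(b) Let $q=\infty$ and $d\ge n2^n$, and let the scores have independent uniform $\pm1$ coordinates. With $\lceil1/\alpha\rceil$ equally spaced candidates, $\mathrm{FDR}\to1$.*

Both examples satisfy Condition 3.2 for large $n$. Theorems 3.1 and 3.3(a) therefore locate the largest $\omega^2$ that is safe for all dimensions and detectors between constant multiples of $1/(L\lambda^2)$ and $\lambda^4/L$. The data in (b) have $\omega=0$, so the filter is asymptotically valid on them for every fixed finite $q$.

## Conclusions

Under Conditions 3.1 and 3.2, a guarantee for finite $q$ that covers all dimensions and detectors depends on how much the lengths of the noise vectors vary. The threshold is $\omega^2\approx1/\log n$, with a remaining gap of $(\log\log n)^6$.

The detector in Theorem 3.3(a) is adversarial, and we do not claim that standard detectors fail. We also make no claim about power. Theorem 3.2(b) suggests that the filter is conservative once $d$ is well above $m$.

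## Appendix: Proofs

Throughout, $n$ is large. An event is *overwhelming* if its complement has probability $O(n^{-k})$ for every $k$. For nonrandom $y$, write $U\prec y$ if $\|U\|_{L^p}\le C_{p,\gamma}n^\gamma y$ for all $p\ge1$ and $\gamma>0$. This relation is preserved by sums, products and maxima of polynomially many terms. It implies that $\{|U|\le n^\gamma y\}$ is overwhelming. By Condition 3.1, the eigenvalues of $\Sigma$ and the numbers $\mu,\nu,EV(\zeta)^2$ lie in $[c,C]$.

### Smoothing the norm

Put $\Lambda=m^{1/40}$, $h=v/\Lambda$ and $\phi(x)=|x|^q$. Fix an even Schwartz function $\chi$ whose Fourier transform is $1$ on $[-1,1]$ and $0$ outside $[-2,2]$. Let
$$\phi_t=\phi*\{t\chi(t\,\cdot)\},\qquad g=\phi_\Lambda,\qquad \bar F(x)=d^{-1}\sum_jg(x_j).$$
Then $g$ is even and $|g^{(r)}(x)|\le C_r\Lambda^r(1+|x|)^q$.

**Lemma A.1.** *Let $Y_i$ be independent, each distributed as $\zeta$, $\xi\zeta$ or $Z\sim N(0,\Sigma)$. Let $S=\sum_ib_iY_i$, with nonrandom weights satisfying $1/2\le\|b\|_2\le2$ and $\|b\|_\infty\le L^2m^{-1/2}$. Then:*

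*(a)* $F(S)-\bar F(S)\prec h$.

*(b) For $0\le r\le3$ and nonrandom $w\in\mathbb R^d$,*
$$d^{-1}\sum_jw_j\{g^{(r)}(S_j)-\gamma_{rj}\}\prec\Lambda^{r+3}v\,d^{-1/2}\|w\|_2,$$
*where $\gamma_{0j}=\|b\|_2^qE|Z_j|^q$, $\gamma_{2j}=2\kappa_q\|b\|_2^{q-2}\Sigma_{jj}^{q/2-1}$ and $\gamma_{1j}=\gamma_{3j}=0$.*

*Proof.* (a) Let $\Phi(t)=d^{-1}\sum_je^{\mathrm itS_j}$ and $\Lambda'=m^{2/5}$. For integer $p$, the moment $E|\Phi(t)|^{2p}$ is an average of $Ee^{\mathrm it\theta^\top S}$, where $\theta$ is a sum of $p$ coordinate vectors minus $p$ others. At most a fraction $p!/d^p$ of these $\theta$ vanish. The rest satisfy $1\le\|\theta\|_2\le2p$. For these, Taylor expansion gives $|Ee^{\mathrm itb_i\theta^\top Y_i}|\le e^{-ct^2b_i^2}$ when $|t|\le2\Lambda'$. Hence
$$\|\Phi(t)\|_{L^{2p}}\le C_p\big(d^{-1/2}+e^{-c_pt^2}\big),\qquad|t|\le2\Lambda'.\tag{1}$$

All moments of $\chi$ of positive order vanish. Taylor expansion of $\phi$ away from zero therefore gives $|\phi-\phi_1|(x)\le C/(1+x^2)$. By scaling, $|\phi-\phi_t|(x)\le Ct^{-q}/(1+t^2x^2)$.

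Away from zero, the Fourier transform of $\phi$ is a constant multiple of $|t|^{-1-q}$. So the transform of $\phi_{\Lambda'}-\phi_\Lambda$ is supported in $\Lambda\le|t|\le2\Lambda'$ and bounded by $Ct^{-2}$. Fourier inversion and (1) give $d^{-1}\sum_j(\phi_{\Lambda'}-\phi_\Lambda)(S_j)\prec h$.

For the remainder, let $\Theta(x)=\int_{-1}^1(1-|t|)e^{-|t|}e^{\mathrm itx}dt$. This is a multiple of the convolution of the Fejér and Cauchy densities, so $\Theta(x)\ge c/(1+x^2)$. By (1),
$$d^{-1}\sum_j|\phi-\phi_{\Lambda'}|(S_j)\le\frac{C}{d\Lambda'}\sum_j\Theta(\Lambda'S_j)\prec\frac{d^{-1/2}+1/\Lambda'}{\Lambda'}\le h.$$

(b) Let $U=d^{-1}\sum_jw_jg^{(r)}(S_j)$, and let $U^{(i)}$ be its value with $Y_i$ set to zero. Expand to first order in $Y_i$, and bound the linear term conditionally on the other summands using Condition 3.1. This gives
$$\|U-U^{(i)}\|_{L^p}\le C_p\big(|b_i|d^{-1/2}+b_i^2\big)\Lambda^{r+2}d^{-1/2}\|w\|_2.$$
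The $i$th Doob martingale difference of $U$ has at most twice this norm. Burkholder's inequality then gives the required bound for $U-EU$.

Scalar Lindeberg replacement gives $|Eg^{(r)}(S_j)-Eg^{(r)}(\|b\|_2Z_j)|\le C\Lambda^{r+3}\sum_i|b_i|^3$. In the Gaussian expectation, move the derivatives onto the density. Replacing $g$ by $\phi$ then costs $O(e^{-c\Lambda^2})$, because $g-\phi$ is integrable and has no frequencies in $(-\Lambda,\Lambda)$. The resulting value is $\gamma_{rj}$. ∎

### Proof of Lemma 3.1

We use Lindeberg replacement with a smooth maximum, as in [17], but keep the errors multiplicative.

Let $\bar a_i=\max_s|a_i(s)|$. Since $\bar a_i^2\le1/\max\{m,\min(i,N+1-i)\}$,
$$\sum_i\bar a_i^3\le Cm^{-1/2},\qquad\sum_i\bar a_i^4\le C/m.\tag{2}$$

For $x\in\mathbb R$ and $y\in\mathbb R^J$, put $\Psi(y)=\sum_se^{(y_s-x)/h}$. Let $H$ be either $n^{-3}+\Psi/(1+\Psi)$ or $n^{-3}+1/(1+\Psi)$. Each fraction is the exponential of a difference of log-sum-exp functions. Hence, for $r\le3$, the absolute values of the $r$th partial derivatives of $H$ sum to at most $Ch^{-r}H$.

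Since $n^{-3}\le H\le2$, Jensen's inequality shows that, for any random $y$ and any $\sigma$-field $\mathcal G$, the ratio $E[H(y)U\mid\mathcal G]/E[H(y)\mid\mathcal G]$ has $L^p$ norm at most $(2n^3)^{1/p}\|U\|_{L^p}$. As $p$ is arbitrary,
$$U\prec u\quad\Longrightarrow\quad E[H(y)U\mid\mathcal G]\big/E[H(y)\mid\mathcal G]\prec u.\tag{3}$$

*Step 1: one summand.* Let $S=\sum_{l\ne i}a_l(s)Y_l$, with summands as in Lemma A.1, and let $Y$ be one more independent vector of the same kind. Define
$$\Delta_s(Y)=\bar F(S+a_i(s)Y)-\bar F(S)-a_i(s)^2V(Y).$$
Taylor expansion gives
$$\Delta_s(Y)=a_i(s)\nabla\bar F(S)^\top Y+a_i(s)^2\big\{\tfrac12Y^\top\nabla^2\bar F(S)Y-V(Y)\big\}+\text{remainder}.$$
After division by $h$, the three terms are $\prec\bar a_i\Lambda^2$, $\prec\bar a_i^2\Lambda^6$ and $\prec\bar a_i^3\Lambda^7$, respectively.

The first bound follows from $\|\nabla\bar F(S)\|_2\prec\Lambda d^{-1/2}$. The second is Lemma A.1(b) with $r=2$ and $w_j=Y_j^2$, applied given $Y$. This is the step that determines $V$. The third uses $r=3$ and $w_j=Y_j^3$, together with $\bar a_i\le v$ for the fourth-order term.

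Consequently, for $y$ independent of $Y$,
$$H(y+\Delta(Y))=H(y)\{1+P_1(Y)+P_2(Y)+\varrho\},\qquad P_2(Y)\prec\bar a_i^2\Lambda^6,\quad\varrho\prec\bar a_i^3\Lambda^8.\tag{4}$$
Here $P_1$ and $P_2$ are linear and quadratic forms whose coefficients do not involve $Y$. In the remainder we used $\sup_{0\le t\le1}H(y+t\Delta)/H(y)\prec1$. This ratio is bounded by $C$ on the overwhelming event $\|\Delta\|_\infty\le h$, and by $2n^3$ always.

*Step 2: the original statistic.* Write $X_l=X_l^E$, take independent $Z_l\sim N(0,\Sigma)$, and define
$$y_s^{(i)}=\bar F\Big(\sum_{l\le i}a_l(s)X_l+\sum_{l>i}a_l(s)Z_l\Big)+\sum_{l>i}a_l(s)^2\{V(X_l)-V(Z_l)\}.$$
Let $y$ be this vector with all terms of index $i$ omitted. Then $y^{(i)}=y+\Delta(X_i)+e$ and $y^{(i-1)}=y+\Delta(Z_i)+e$, where $e_s=a_i(s)^2V(X_i)\prec h\bar a_i\Lambda$.

Expand as in (4), and average over $(X_i,Z_i)$. The terms $P_1$ and $P_2$ have equal means on the two sides, as do the terms involving only $e$. The only other term not covered by the bound on $\varrho$ pairs $e$ with the linear part of $\Delta$. Its mean is zero for $Z_i$.

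For $X_i$, its mean involves $\nabla\bar F(S)^\top\beta$, where $\beta=E[\zeta V(\zeta)]$. Cauchy–Schwarz gives $\|\beta\|_2\le C$. Lemma A.1(b) with $r=1$ then gives $\nabla\bar F(S)^\top\beta\prec\Lambda^4v^2$. So this mean, divided by $H(y)$, is $\prec\bar a_i^3\Lambda^6$.

Applying (3), multiplying over $i$ and using (2), we obtain
$$EH(y^{(N)})/EH(y^{(0)})=1+O(m^{-1/4}).\tag{5}$$

*Step 3: the synthetic statistic.* Now write $X_l=X_l^O$. Take $Y_l=\xi_lX_l$ for $l\le i$ and $Y_l=Z_l$ for $l>i$, and redefine
$$y_s^{(i)}=\bar F\Big(\sum_la_l(s)Y_l\Big)-\sum_la_l(s)^2\{V(Y_l)-\nu\}.$$
Let $y$ be the value at $Y_i=0$. Put $\mathcal F_i=\sigma(X_1,\dots,X_i)$, $H_i=E[H(y^{(i)})\mid\mathcal F_i]$ and $H_i^0=E[H(y)\mid\mathcal F_{i-1}]$. Averaging over $\xi_i$ removes the linear term of (4). By (3),
$$H_i/H_i^0=1+p_i(X_i)+\varrho_i,\qquad H_{i-1}/H_i^0=1+E[p_i(X_i)\mid\mathcal F_{i-1}]+\varrho_i'.$$
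Here $p_i$ is a quadratic form with $\mathcal F_{i-1}$-measurable coefficients, $p_i(X_i)\prec\bar a_i^2\Lambda^6$, and $\varrho_i,\varrho_i'\prec\bar a_i^3\Lambda^8$. The second identity uses the equal covariances of $X_i$ and $Z_i$.

Take logarithms and sum over $i$. The centered terms $p_i(X_i)$ are martingale differences, and their sum is $\prec\Lambda^6m^{-1/2}$ by Burkholder's inequality and (2). Their squares obey the bound on $\varrho_i$. Hence, on an overwhelming event,
$$E[H(y^{(N)})\mid\mathcal Z^O]\big/EH(y^{(0)})=1+O(m^{-1/4}).\tag{6}$$

*Step 4: centering.* Fix $s$ and condition on the multipliers. Put $b_i'=a_i(s)(\xi_i-\bar\xi_\pm)$ and $b_i''=a_i(s)\bar\xi_\pm$. These vectors are orthogonal. On an overwhelming event, $\|b''\|_2^2\le L^2/m$ and Lemma A.1 applies to $b'+tb''$ for $|t|\le m^{1/4}$.

The convex function $f(t)=F(\sum_i(b_i'+tb_i'')X_i)$ therefore satisfies $f(t)-\mu\|b'\|_2^q\prec\Lambda^3v$ at $t=0,\pm m^{1/4}$. By convexity,
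$$F\Big(\sum_ia_i(s)\xi_iX_i\Big)-F(\tilde c(s))=f(1)-f(0)\prec m^{-1/4}\Lambda^3v\le h.$$

*Step 5: conclusion.* The Gaussian quadratic form $\sum_la_l(s)^2\{V(Z_l)-\nu\}$ is $\prec(dm)^{-1/2}\le h$. Together with Lemma A.1(a) and Step 4, this shows that the endpoints $y^{(N)},y^{(0)}$ in Steps 2 and 3 differ from the processes in the lemma by errors $\prec h$. These errors are $o(\epsilon)$ on an overwhelming event. By Markov's inequality, that event has conditional probability at least $1-n^{-3}$ outside an exceptional set as in (b).

Up to $2n^{-3}$, the first choice of $H$ lies between the indicators of $\{\max_sy_s>x+hL^2\}$ and $\{\max_sy_s>x-hL^2\}$. The second choice treats the lower tail in the same way. Apply (5) and (6) on a grid of mesh $h$ in $[-n,n]$, which has polynomially many points. Other $x$ follow by monotonicity, since all the maxima are $\prec1$. ∎

### The Gaussian scan

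For a finite set $I$ of at most $n$ times, let $A_I=\max_{u\in I}A(u)$. Put
$$\delta=d^{-1/2}L^{-2},\qquad I_0=\{0,1/m,\dots,1\},\qquad\pi(x)=P(A_{I_0}>x).$$

**Lemma A.2.** *In (a) and (b), let $d\ge m^{1/2}$ and $0\le z\le L$.*

*(a) Each of the following exceeds $zd^{-1/2}$ with probability at most $Ce^{-cz^2}$:*

- *the supremum of $|A-\mu|$ on an interval of length $1$;*
- *$t^{-1/2}$ times the oscillation of $A$ on an interval of length $t\le1$;*
- *$k^{-1/2}|\sum_{l\le k}\{A(t_l)-\mu\}|$, for times $t_l$ at mutual distance at least $1$.*

*(b) If $I$ has diameter at most $1$, then*
$$P(A_I>x-zd^{-1/2})\le e^{C(z\sqrt L+z^2)}P(A_I>x)+O(n^{-3}).$$

*(c) If $I$ has diameter at most $L$ and contains $cL$ times at mutual distance at least $1$, then $P(\pm A_I>x-\delta)\preceq P(\pm A_I>x)$, for every $d$.*

*(d)* $P(A_{I_0+2l}\le x\text{ for }l=0,\dots,k)\le e^{-k\pi(x)/2}$.

*Proof.* (a) We use the Maurey–Pisier rotation[18]. Let $Y,Y'$ be independent $N(0,\Sigma)$, and let $Y_\theta=Y\cos\theta+Y'\sin\theta$. Jensen's inequality gives
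$$\|\nabla F(Y)\|_2\le qd^{-1/2}\big(d^{-1/(2q)}\|Y\|_{2q}\big)^{q-1}.$$
The quantity in parentheses has bounded mean and Lipschitz constant $O(d^{-1/(2q)})$. By Gaussian concentration, the right side has $L^p$ norm at most $Cd^{-1/2}$ for $p\le L^2$. Since $Y_\theta$ and its derivative in $\theta$ are independent,
$$\|F(Y_\theta)-F(Y)\|_{L^p}\le C\theta\sqrt{p/d}.$$

Taking $\theta=\pi/2$ bounds $A(u)-\mu$. Taking $\cos\theta=e^{-|u-u'|}$ bounds the increments by $C\sqrt{p|u-u'|/d}$. Dyadic chaining with $p\ge4$, followed by Markov's inequality, gives the first two claims. For the third, apply the case $\theta=\pi/2$ to the stacked vector $(Z(t_l))_l\in\mathbb R^{kd}$, whose covariance has bounded operator norm.

(b) and (c). Write $|x|=F(x)^{1/q}$. Take a $\theta$-net of $I$ with $k$ points. Decompose $Z=Z'+Z''$, where $Z'$ is the conditional mean given the values on the net. Then $Z'$ is linear in a standard Gaussian vector $\Gamma\in\mathbb R^{kd}$, and $Z''$ is independent of $\Gamma$. Each $Z''(u)$ has covariance equal to $\Sigma$ times a scalar at most $2\theta$.

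We claim that, for a constant $c_0>0$, with probability $1-O(n^{-3})$,
$$\max_I|Z|\ge c_0,\qquad\max_I|Z''|\le c_0/2.\tag{7}$$
In case (b), this follows from (a) with a small constant $\theta$, so $k\le C$.

In case (c), consider the $cL$ separated times in order. Given the past, each coordinate of $Z$ is normal with variance at least $c$. If $|Z|<c_0$, at least half of the coordinates have modulus at most $2c_0$. By Markov's inequality this has conditional probability at most $Cc_0$. Since $(Cc_0)^{cL}\le n^{-3}$ for small $c_0$, the first part of (7) holds. The second holds with $\theta=c/L$, because $|Z(0)|$ has $L^p$ norm at most $C\sqrt p$. Thus $k\le CL^2$.

Replace $\Gamma$ by $(1+t)\Gamma$, where $0\le t\le1$. This turns $Z$ into $(1+t)Z-tZ''$. On the event (7), it raises $A_I$ by at least $ct$. The log likelihood ratio between the two laws of $\Gamma$ is
$$-kd\log(1+t)+\tfrac12\|\Gamma\|_2^2\{1-(1+t)^{-2}\}.$$
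By chi-square concentration, its modulus is at most $C(t\sqrt{kdL}+tL+kdt^2)$ with probability $1-O(n^{-3})$ under both laws. The choice $t=Czd^{-1/2}$ proves (b). The choice $t=C\delta$ makes the bound $o(1)$ and proves both signs of (c).

(d) This is the spectral bound for hitting probabilities used in [19]. The blocks $(Z(u+2l))_{u\in I_0}$ form a stationary Markov chain. Its transition operator $\mathsf P$ has norm at most $e^{-1}$ on mean-zero functions, by the Ornstein–Uhlenbeck spectral gap. Hence $\mathsf P=(1-e^{-1})\Pi+e^{-1}\mathsf P'$, where $\Pi$ is expectation and $\|\mathsf P'\|\le1$.

Let $\mathsf D$ denote multiplication by the indicator that the block maximum is at most $x$. The probability in (d) is at most $\|\mathsf{DPD}\|^k\le\{1-(1-e^{-1})\pi(x)\}^k$. ∎

### A one-sided criterion for FDR control

**Lemma A.3.** *Let $W_1,\dots,W_K$ be independent. Suppose that $P(W_k>t)\le\gamma P(W_k<-t)+\gamma'$ for all null $k$ and all $t\ge0$. Then $\mathrm{FDR}\le\gamma\alpha+K\gamma'$.*

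*Proof.* We adapt the leave-one-out argument of Barber et al.[11]. Let $\tau_k$ be the threshold when $W_k$ is replaced by $+\infty$, and let $n_k^-=\#\{j\ne k:W_j<-\tau_k\}$. The original and modified criteria agree for $t<W_k$. So $W_k>\tau$ if and only if $W_k>\tau_k$, and in that case $\tau=\tau_k$. By independence,
$$\mathrm{FDR}\le\alpha\sum_{k\text{ null}}E\frac{1\{W_k>\tau_k\}}{1+n_k^-}\le\gamma\alpha\,E\sum_k\frac{1\{W_k<-\tau_k\}}{1+n_k^-}+K\gamma'.$$

Suppose $W_k<-\tau_k$. For $t<|W_k|$, the modified criterion reads $\mathcal N_-(t)\le\alpha\{\mathcal N_+(t)+1\}$, which does not involve $k$. All such $k$ therefore share one threshold $\tau^*$, and $1+n_k^-=\mathcal N_-(\tau^*)$. The last sum is thus at most one. ∎

### Proof of Theorems 3.1 and 3.2

*Preliminary bounds.* Put $s_*=\min(s,N-s)$ and $\omega'=\omega+m^{-1/8}$. The variable $R(s)$ is a convex combination of the two centered sample means of $V$ on either side of $s$. Running sample means form a reverse martingale. Truncating $V$ at $m^{1/8}$ and combining the inequalities of Doob and Bernstein gives
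$$P\Big(\max_{s_*\ge r}|R(s)|>z\omega'r^{-1/2}\Big)\le Ce^{-cz^2}+O(n^{-5}),\qquad r\ge m,\ 0\le z\le L.\tag{8}$$

Write $V_i=V(X_i^O)$ and $\tilde R=R^O+D$. Here $R^O$ is $R$ computed from the odd half, and
$$D(s)=\sum_ia_i(s)^2V_i(\xi_i^2-1).$$
Call $\{s:s_*\ge\max(m,dL^6)\}$ the *bulk* of the scan, and the rest its *edge*.

By a union bound, with probability $1-o(1)$ the following hold for all null intervals of length at least $mn^\eta$:

- Lemma 3.1(b) applies to all singletons, and to the bulk when it is nonempty.
- $|R^O(s)|\le C\omega'\sqrt{L/s_*}$ for all $s$.
- $\max_iV_i\le m^{1/8}$, and the averages of $V_i$ and $V_i^2$ over subintervals of length at least $m$ are within $o(1)$ of their means.

Condition on such an odd half from now on, and fix a null cell. By (8) and Bernstein's inequality, with probability $1-O(n^{-3})$,
$$|R(s)|\le C\omega'\sqrt{L/s_*},\qquad|D(s)|\le C\sqrt{L/s_*}\qquad\text{for all }s.\tag{9}$$

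Let $M=\max_sF(c(s))$, $\tilde M=\max_sF(\tilde c(s))$ and $W=M^{1/q}-\tilde M^{1/q}$. The variables $M$ and $\tilde M$ are independent, and so are the statistics of different cells. Each $W_k$ is a fixed nonnegative multiple of the corresponding $W$, and $K\le n$. By Lemma A.3, Theorem 3.1 follows once we show
$$P(W>t)\preceq P(W<-t)\qquad\text{uniformly in }t\ge0.\tag{10}$$

**Case 1: $d\le m\lambda^2$.** Here $\epsilon=o(\delta)$. The bulk times $u_s$ fill an interval of length between $cL$ and $L$, with gaps at most $1/m$. Let $B$ be the maximum of $A$ over these times, and let $B'$ be an independent copy.

Lemma A.2(c) lets us absorb shifts of size $O(\delta)$ in either tail of $B$. On the event (9), $|R|$ and $|\tilde R|$ are at most $\delta$ in the bulk. Lemma 3.1(b) therefore gives
$$P(B>x)\preceq P(\tilde M>x),\qquad P(\tilde M<x)\preceq P(B<x).\tag{11}$$

If $d\le m/L^6$, the edge is empty. Then both tails of $M$ and $\tilde M$ compare with those of $B$ in both directions. This proves (10) and Theorem 3.2(a) in that range. Assume now that $d>m/L^6$, so that Lemma A.2(a,b) applies.

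*The edge and the bulk.* Let $E_*$ be the maximum of $A(u_s)+R(s)$ over the edge. The edge times are covered by $C\lambda$ unit intervals. By Lemma A.2(a), on an overwhelming event, moving any time in the range considered by at most $1/m$ changes $A$ by at most $\delta$.

Condition 3.3 gives $\omega'm^{-1/2}\le2(dL)^{-1/2}$. So $R^*=(dL)^{1/2}\max_s|R(s)|$ has the sub-Gaussian tail (8), and it is independent of $A$. Given $R^*\le C\sqrt L$, apply Lemma A.2(b) to each unit interval with $z=R^*L^{-1/2}+2L^{-2}$. The resulting factor is at most $Ce^{CR^*}$, which has bounded mean on this event. Hence
$$P(E_*>x-\delta)\le C\lambda\pi(x)+O(n^{-2}).\tag{12}$$
The bulk range contains $cL$ translates of $I_0$ separated by unit gaps. By Lemma A.2(d),
$$P(B\le x-\delta)\le e^{-cL\pi(x)}+O(n^{-3}).\tag{13}$$

*Upper tail of $M$.* Lemma 3.1(a) and (12) give $P(M>x)\preceq P(B>x)+C\lambda\pi(x)$. By (13), $1-e^{-cL\pi(x)}\preceq P(B>x)$. If $\pi(x)\le L^{-1/2}$, then $\lambda\pi(x)=o(1-e^{-cL\pi(x)})$. Otherwise $P(B>x)\to1$. In both cases,
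$$P(M>x)\preceq P(B>x).\tag{14}$$

*Lower tail of $M$.* Choose $y_0$ with $\pi(y_0)=L^{-1/10}$. Royen's Gaussian correlation inequality[20] states that $P(C_1\cap C_2)\ge P(C_1)P(C_2)$ for closed, convex, origin-symmetric sets under a centered Gaussian law. Given $R$, the events $\{B\le y-3\delta\}$ and $\{E_*\le y-\delta\}$ are sets of this kind in $(Z(u_s))_s$. Since $B$ is independent of $R$, Lemma 3.1(a) gives
$$P(B\le y-3\delta)P(E_*\le y-\delta)\preceq P(M<y).$$
For $y\ge y_0$, the second factor is $1-o(1)$ by (12). Therefore
$$P(B<y)\preceq P(M<y),\qquad y\ge y_0.\tag{15}$$

*Comparison of the tails of $W$.* Put
$$p(t)=P(B^{1/q}>B'^{1/q}+t),\qquad p_0(t)=P(B^{1/q}>B'^{1/q}+t,\ B'<y_0).$$
Integrating (11), (14) and (15), one variable at a time, gives
$$P(W>t)\preceq p(t),\qquad p(t)-p_0(t)\preceq P(W<-t).$$
It remains to show that $p_0(t)\le o(1)p(t)+O(n^{-2})$.

By (13) and Lemma A.2(c), $P(B'<y_0)\le Ce^{-cL^{9/10}}$. Set $y_-=\mu-Cd^{-1/2}$ and $y_+=\mu+L^{1/10}d^{-1/2}$. The maximum $B'$ is at least an average over $cL$ separated times. So Lemma A.2(a) gives $P(B'<y_-)=O(n^{-3})$ for large $C$. It also gives $P(B'<y_+)\ge1/2$.

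With $x_\pm=(y_\pm^{1/q}+t)^q$, it follows that
$$p_0(t)\le Ce^{-cL^{9/10}}P(B>x_-)+O(n^{-3}),\qquad P(B>x_+)\le2p(t).$$
If $t>1$, then $P(B>x_-)=O(n^{-3})$ by Lemma A.2(a). If $t\le1$, then $x_+-x_-\le CL^{1/10}d^{-1/2}$. Split the bulk into at most $L+1$ sets of diameter at most one, and apply Lemma A.2(b) to each. This gives
$$P(B>x_-)\le e^{CL^{3/5}}P(B>x_+)+O(n^{-2}).$$
Since $3/5<9/10$, the bound on $p_0(t)$ follows, and with it (10).

**Case 2: $d>m\lambda^2$.** Condition 3.3 now gives $\omega'\sqrt L\le2/\lambda$. Put $z_0=\lambda^{-1/4}$ and $e(z)=e^{-c\lambda^2z^2}+Cn^{-2}$. For $z\ge z_0$ and each $s$, Lemmas 3.1 and A.2(a), with the bounds on $R$ and $R^O$, give
$$P(\sqrt m\,|M-\mu|>z)\le e(z),\qquad P\big(\sqrt m\,|F(\tilde c(s))-\mu-D(s)|>z\big)\le e(z).\tag{16}$$
The union bound over $O(L)$ unit intervals is absorbed because $\lambda^2z_0^2\gg\log L$. At $s=\lfloor N/2\rfloor$, (9) gives $\sqrt m\,|D(s)|=o(z_0)$. Hence
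$$P\big(\sqrt m(\tilde M-\mu)<-2z\big)\le2e(z).\tag{17}$$

Let $\varsigma^2=2EV(\zeta)^2$, and let $\mathbb B$ be standard Brownian motion. By Lyapunov's theorem, $(\sqrt m\,D(2^jm)/\varsigma)_{j\ge0}$ converges in finite-dimensional distributions to $(2^{-j}\mathbb B(2^j))_{j\ge0}$. The convergence is uniform over the cells and odd halves considered. Almost surely $\mathbb B(2^j)>0$ for some $j$. With (16), this gives
$$\lim_{z\downarrow0}\ \limsup_{n\to\infty}P\big(\sqrt m(\tilde M-\mu)\le z\big)=0.$$
Since $\sqrt m(M-\mu)\to0$ in probability, Theorem 3.2(b) follows. Moreover, $P(W>0)\to0$, while $P(\sqrt m\,W<-c_1)\ge1/2$ for some $c_1>0$. This proves (10) for $z:=\sqrt m\,t\le c_1$.

For $c_1\le z\le\sqrt L$, (16) and (17) give $P(W>t)\le3e(cz)$. At $z=\sqrt L$ this is $O(n^{-2})$, which also settles all larger $z$. In the other direction, (16) gives
$$P(W<-t)\ge P(\sqrt m\,D(m)>C_1z)-2e(z).$$

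Raise the variances of $\xi_1,\dots,\xi_m$ to $1+C_2z/\sqrt m$. For large $C_2$, Chebyshev's inequality gives the event on the right a probability of at least $1/2$ under the new law. The likelihood ratio has second moment at most $e^{C_2^2z^2}$. By Cauchy–Schwarz, the original probability is at least $e^{-C_2^2z^2}/4$. As $\lambda\to\infty$, this dominates the exponential terms in $e(z)$ and $e(cz)$. This proves (10). ∎

### Proof of Theorem 3.3

(a) Condition 3.1 is immediate, and $\omega^2=\kappa_q^2\{\sigma^2+O(1/d)\}$. With probability tending to one, every odd sign $\varepsilon_i$ equals the sign of $\|X_i^O\|_2^2/d-1$. The detector may therefore use these signs.

*The detector.* Call a position $b$ *quiet* if the running means of the odd signs satisfy
$$\sigma\bar\varepsilon_s\le-\lambda/\sqrt s\qquad(m\le s\le mL^2),$$
both forward from $b$ and backward from $b-1$.

To bound the probability of this event, tilt the $i$th sign on each side, for $i\le mL^2$, to have mean $-\theta_i$, where $\theta_i=2\lambda\sigma^{-1}\max(i,m)^{-1/2}$. Under the tilt, $b$ is quiet with probability tending to one, by Kolmogorov's inequality on $O(\lambda)$ dyadic blocks. The likelihood ratio has second moment
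$$\prod_i(1+\theta_i^2)^2\le e^{C\lambda^3/\sigma^2}=n^{o(1)}.$$
By Cauchy–Schwarz, $b$ is quiet with probability $n^{-o(1)}$ under the original law.

A window of length $n^{1-\eta/2}$ contains at least $n^\eta$ positions that depend on disjoint sets of signs. Let $K=\lceil2/\alpha\rceil+1$. With probability tending to one, there are thus quiet positions
$$b_k=(k-\tfrac12)\frac n{K+1}+O(n^{1-\eta/2}),\qquad1\le k\le K.$$
The detector returns $\hat\tau_k=2b_k-\hat\tau_{k-1}=kn/(K+1)+o(n)$. If no such positions exist, it returns equally spaced candidates. In the first case, $G_k=[b_k,b_{k+1})$ for $k<K$.

*The statistics.* Put $\gamma=\sigma m^{-1/2}$. For a fixed interval, given the signs and multipliers, $c(s)$ and $\tilde c(s)$ are centered Gaussian with covariances $r_sI_d$ and $\tilde r_sI_d$, say. By Lemma A.2(a), with probability tending to one,
$$F(c(s))=\mu r_s^{q/2}\{1+O(\sqrt{L/d})\}$$
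for all intervals and all $s$, and likewise for $\tilde c(s)$. Note that $\sqrt{L/d}=o(\gamma)$.

Consider $G_k$ with $k<K$. The variance $\tilde r_s$ is a convex combination of
$$\frac1s\sum_{i\le s}(\xi_i-\bar\xi_\pm)^2(1+\sigma\varepsilon_i)=1+\sigma\bar\varepsilon_s+\bar\psi_s+O_P(L/m)$$
and its analogue from the right endpoint. Here $\bar\psi_s$ is the running mean of $(\xi_i^2-1)(1+\sigma\varepsilon_i)$, and the error is uniform in $s$. There are two ranges.

- For $s\le mL^2$, Kolmogorov's inequality on dyadic blocks gives $\bar\psi_s\le\lambda/\sqrt s$ throughout, with probability tending to one. Quietness then gives $\sigma\bar\varepsilon_s+\bar\psi_s\le0$.
- For $s>mL^2$, the same inequality gives $\sup_s|\bar\psi_s|=O_P(m^{-1/2}/L)=o_P(\gamma)$. Hoeffding's inequality over all intervals gives $\sigma|\bar\varepsilon_s|\le C\sigma\sqrt{L/s}=o(\gamma)$.

Hence $\max_s\tilde r_s\le1+o_P(\gamma)$.

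The even signs are independent of the cells. So $((r_{2^jm}-1)/\gamma)_{j\ge0}$ converges in finite-dimensional distributions to $(2^{-j}\mathbb B(2^j))_{j\ge0}$, whose supremum is almost surely positive. Therefore $P(W_k>0\text{ for all }k<K)\to1$. On this event,
$$1+\mathcal N_-(0)\le2\le\alpha\,\mathcal N_+(0).$$
The filter then selects some candidate, and its FDP is one.

(b) With probability at least $1-2^{n+1}e^{-n}$, every pattern in $\{\pm1\}^n$ occurs as a coordinate sequence of each half. On this event, $\|\sum_ib_iX_i\|_\infty=\sum_i|b_i|$ for all weights $b$, in either half. Thus
$$T_k=\max_s\sum_i|a_i(s)|,\qquad\tilde T_k=\max_s\sum_i|a_i(s)|\,|\xi_i-\bar\xi_\pm|.$$
The strong law, applied from each endpoint, gives $\tilde T_k/T_k\to\sqrt{2/\pi}<1$ in probability. So, with probability tending to one, all $\lceil1/\alpha\rceil$ statistics are positive and all candidates are selected. ∎

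## References

[1] Chen H, Ren H, Yao F, Zou C. 2023. Data-driven selection of the number of change-points via error rate control. *Journal of the American Statistical Association* 118:1415–1428

[2] Zou C, Wang G, Li R. 2020. Consistent selection of the number of change-points via sample-splitting. *The Annals of Statistics* 48:413–439

[3] Sun A, Bi J, Liu JY. 2026. A synthetic data approach for FDR control in change-point detection. *Statistics Innovation* 3:e002

[4] Yu M, Chen X. 2021. Finite sample change point inference and identification for high-dimensional mean vectors. *Journal of the Royal Statistical Society: Series B* 83:247–270

[5] Barber RF, Candès EJ. 2015. Controlling the false discovery rate via knockoffs. *The Annals of Statistics* 43:2055–2085

[6] Chernozhukov V, Chetverikov D, Kato K. 2017. Central limit theorems and bootstrap in high dimensions. *The Annals of Probability* 45:2309–2352

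[7] Fang X, Koike Y. 2020. Large-dimensional central limit theorem with fourth-moment error bounds on convex sets and balls. *arXiv* 2009.00339

[8] Giessing A, Fan J. 2020. Bootstrapping $\ell_p$-statistics in high dimensions. *arXiv* 2006.13099

[9] Fang X, Liu SH, Shao QM. 2023. Cramér-type moderate deviation for quadratic forms with a fast rate. *Bernoulli* 29:2466–2491

[10] Chernozhukov V, Chetverikov D. 2026. High-dimensional moderate deviations and Gaussian bootstrap over rectangles. *arXiv* 2612.11551

[11] Barber RF, Candès EJ, Samworth RJ. 2020. Robust inference with knockoffs. *The Annals of Statistics* 48:1409–1431

[12] Fan Y, Gao L, Lv J, Xu X. 2025. Asymptotic FDR control with model-X knockoffs: is moments matching sufficient? *arXiv* 2502.05969

[13] Zhang X. 2026. Mirror and knockoff+ thresholds under dependence. *arXiv* 2607.17084

[14] Wei Z, Bao Y, Ren H, Chen N. 2026. Interval localization for multiple change-points with error rate control. *arXiv* 2610.10271

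[15] Chen SX, Qin YL. 2010. A two-sample test for high-dimensional data with applications to gene-set testing. *The Annals of Statistics* 38:808–835

[16] Zhang Y, Wang R, Shao X. 2022. Adaptive inference for change points in high-dimensional data. *Journal of the American Statistical Association* 117:1751–1762

[17] Chernozhukov V, Chetverikov D, Kato K. 2013. Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *The Annals of Statistics* 41:2786–2819

[18] Pisier G. 1986. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Mathematics 1206:167–241

[19] Ajtai M, Komlós J, Szemerédi E. 1987. Deterministic simulation in LOGSPACE. *Proceedings of the 19th ACM Symposium on Theory of Computing*, 132–140

[20] Royen T. 2014. A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. *Far East Journal of Theoretical Statistics* 48:139–145
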